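# A CLASSIFICATION OF REWARD DRIFT CONDITIONS IN DISCOUNTED DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We consider countable Markov decision processes with discount factor $\beta$ and an integrable reward in each period. Harrison obtained optimal and $\varepsilon$-optimal stationary policies when the expected next reward $y$ differs from the present reward $x$ by a bounded amount. We determine all restrictions on the pair $(x,y)$ that can replace this one. Once pairs that cannot occur are discarded, a restriction forces every return to converge if and only if it implies $|y-\rho x|\le d$, or bounds the rewards on one side and implies $|y|\le\rho|x|+d$, with $\beta|\rho|<1$. If convergence is assumed instead, a restriction guarantees Harrison's conclusions if and only if it implies some inequality $(1-c)x+c\beta y\le d$. Every other restriction admits a two-action process with finite optimal return, no optimal policy, and no $\varepsilon$-optimal stationary policy for any $\varepsilon$. In particular, Harrison's constant cannot be replaced by any unbounded function of $x$. Under a nondegeneracy assumption, the first result extends to conditions involving finitely many auxiliary functions whose discounted series must also converge.

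**1. Introduction.** A discounted Markov decision process with unbounded rewards needs some hypothesis before optimal policies can be expected to exist. The hypotheses that are easiest to check involve only an expectation over one transition. This paper asks which hypotheses of that kind work. States and actions are countable and the discount factor $\beta\in(0,1)$ is fixed.

Blackwell [1] treated bounded rewards and Strauch [12] nonpositive ones. Harrison [4] allowed rewards unbounded in both directions, provided that the *drift*, the expected next reward $y$ less the present reward $x$, is bounded. Lippman [8] and Wessels [13] instead dominated the rewards by a weight function whose expectation grows slowly. Van Nunen [9] combined the two ideas, in effect bounding $|y-\rho x|$ by a weight. Later papers such as [7] give further sufficient conditions. The general theory, surveyed by Feinberg [3], assumes that the positive parts of the rewards have finite expected total. It does not cover Harrison's condition, under which large gains and losses may cancel.

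Examples such as Blackwell's [2] show that some hypothesis is needed, but not which ones will do. The closest converse we know is that of van Hee and Wessels [5], who characterize the existence of a contracting weight for one given law of motion. We know of no earlier classification of the hypotheses themselves.

We regard a hypothesis as an arbitrary set $K$ of permitted pairs $(x,y)$. Our central result, Theorem 7, concerns processes whose returns converge. Either $K$ confines them to a half-plane $(1-c)x+c\beta y\le d$ and Harrison's conclusions hold, or both conclusions fail in a single two-action example. For sets $K$ that permit zero drift at every reward level, as Harrison's does, Theorem 8 gives three exact thresholds.

| What $K$ is to guarantee | Necessary and sufficient condition on $K$ |
|---|---|
| Convergence of all returns | $y-x$ is bounded |
| Harrison's conclusions, given convergence | $y-x$ is bounded above |
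| Harrison's conclusions, given absolute convergence | $y-x-\eta\lvert x\rvert$ is bounded above for each $\eta>0$ |

We also treat conditions on the reward together with finitely many auxiliary functions. Theorem 2 shows that every nondegenerate condition forcing all their discounted series to converge implies a matrix form of van Nunen's condition. In this setting, Harrison's cancellation and Wessels' weight are the only mechanisms available.

The sufficiency proofs adapt known arguments, and the contribution lies in the necessity proofs. These exploit the fact that a condition on means is preserved by mixing, so that the best return compatible with it is a concave function of the initial mean. Section 2 gives the definitions. Section 3 identifies the conditions that force convergence. Section 4 contains a verification lemma and a family of counterexamples, and Section 5 shows that for conditions on the reward alone one or the other always applies.

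**2. Definitions and assumptions.** A *process* has a countable state space $S$, countable action sets $A_s$, transition probabilities $p(t\mid s,a)$ and rewards $r(s,a)$. Each pair $(s,a)$ carries a vector $z(s,a)\in\mathbb R^k$ whose first coordinate is $r(s,a)$. The other coordinates are auxiliary functions, such as a weight and its powers. When $k=1$ we have $z=r$.

Policies may be randomized and history dependent. Let $\sigma_n,\alpha_n$ be the state and action at time $n\ge1$, and let $\mathcal F_n$ be generated by $\sigma_1,\alpha_1,\dots,\sigma_n,\alpha_n$. Put $Z_n=z(\sigma_n,\alpha_n)$ and $R_n=r(\sigma_n,\alpha_n)$. The stationary policy that always uses the nonrandomized rule $f$ is $f^\infty$. Given $K\subset\mathbb R^k\times\mathbb R^k$, a *$K$-process* is one satisfying the following.

ASSUMPTIONS.

(i) $E|Z_n|<\infty$ for every policy, initial state and $n$.

(ii) For all $s,a$ and every randomized decision rule $q$,
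$$\Big(z(s,a),\ \sum_t p(t\mid s,a)\sum_b q(b\mid t)\,z(t,b)\Big)\in K.$$

The pairs in (ii) are said to *occur* in the process. Thus $(Z_n,E[Z_{n+1}\mid\mathcal F_n])\in K$ under every policy. Since the first action may be randomized, (i) makes $z(s,\cdot)$ bounded for each $s$.

Harrison's drift condition is the case $k=1$, $K=\{|y-x|\le d\}$. Assumption (i) is used tacitly in [4] and has to be imposed separately. Indeed, suppose that a state of reward 0 leads with probability $2^{-j}$ to a state $j\ge1$ of reward 0, which leads with equal probabilities to absorbing states of rewards $\pm2^j$. The drift is zero, but $E|R_3|=\infty$.

A process is *convergent* if $\sum\beta^{n-1}EZ_n$ converges for every policy and initial state. It is *absolutely convergent* if $\sum\beta^{n-1}E|Z_n|$ always converges. For a convergent process put
$$V(\pi)(s)=\sum_{n\ge1}\beta^{n-1}ER_n,\qquad V^*=\sup_\pi V(\pi).$$
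A policy is $\varepsilon$-optimal if $V(\pi)\ge V^*-\varepsilon$ at every state, and optimal if this holds with $\varepsilon=0$. We call a convergent process with finite $V^*$

- *solvable* if Harrison's conclusions hold: there is an $\varepsilon$-optimal stationary policy for each $\varepsilon>0$, and an optimal one if the action sets are finite;
- *defective* if it has at most two actions per state and rewards depending on the state alone, yet no policy is optimal and no stationary policy, even a randomized one, is $\varepsilon$-optimal for any finite $\varepsilon$.

A *chain* is a process with one action per state. It is *finitely branching* if each transition law has finite support.

We use three elementary facts of convex analysis (see [11]).

(C1) The mean of an integrable random vector lies in the convex hull of its values. In particular, Jensen's inequality requires no semicontinuity.

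(C2) A finite concave function on a convex subset of $\mathbb R^k$ has an affine majorant.

(C3) Let $\Phi$ be finite, concave and bounded below on an interval that is bounded below but not above. Then $\tau=\lim_{x\to\infty}\Phi(x)/x$ is finite, and for each $\eta>0$ there is a $C$ with $\tau x-C\le\Phi(x)\le(\tau+\eta)x+C$ throughout the interval.

Let $I$ be the convex hull of the first components of the pairs in $K$. Call $K$ *reduced* if $y\in I$ whenever $(x,y)\in K$. By (C1), the pairs that occur in $K$-processes form a reduced set, so nothing is lost by assuming $K$ reduced. Conversely, every pair $(x,y)$ of a reduced set occurs in a finitely branching chain. To build one, write $y$ as a finite convex combination of first components of pairs in $K$, label the successor states with those pairs, and repeat.

A reduced $K$ is *nondegenerate* if it contains a pair $(x_0,y_0)$ with $y_0$ in the relative interior of $I$. We then choose $\delta\in(0,1)$ and a relative interior point $y_1$ such that
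$$y_0=\delta x_0+(1-\delta)y_1.\tag{1}$$

A *lottery at $y$* is a $K$-chain $\Lambda$ together with a finitely supported initial distribution for which $EZ_1=y$. We write
$$m_n(\Lambda)=EZ_n,\qquad \|\Lambda\|=\sup_N\Big|\sum_{n\le N}\beta^{n-1}m_n(\Lambda)\Big|,$$
and denote its return, when this exists, by $V(\Lambda)$. Finitely many lotteries can be *mixed*, which averages their sequences $m_n$. If $(x,y)\in K$, a lottery at $y$ can be *prefixed* by a new state carrying $x$, which gives a lottery at $x$. Both operations preserve convergence and finite branching.

**3. When the expected discounted reward must be finite.** All lotteries in this section are finitely branching. We begin with a uniform boundedness principle.

LEMMA 1. *Let $K$ be reduced and nondegenerate, and suppose that every finitely branching $K$-chain is convergent. Then for each $y\in I$ the lotteries at $y$ have bounded norms.*

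PROOF. Given lotteries $\Lambda_1,\Lambda_2,\dots$ at $y_1$, add states $1,2,\dots$, each carrying $x_0$. From $n$, move to $n+1$ with probability $\delta$ and otherwise enter $\Lambda_n$. By (1) this is a finitely branching $K$-chain. Its $N$th partial sum from state 1 is
$$\sum_{n=1}^N(\beta\delta)^{n-1}\Big[x_0+\beta(1-\delta)\sum_{i\le N-n}\beta^{i-1}m_i(\Lambda_n)\Big].\tag{2}$$

Suppose that the norms at $y_1$ are unbounded. Having fixed $\Lambda_1,\dots,\Lambda_{n-1}$, provisionally set all $\Lambda_j$ with $j>n$ equal to one lottery. Each lottery has finite norm, so the terms of (2) not involving $\Lambda_n$ have a sum bounded in $N$. We can therefore choose $\Lambda_n$ and $N>n$ to make (2) as large in norm as we please. Fix $\Lambda_1,\dots,\Lambda_N$ and repeat. The resulting chain has unbounded partial sums, a contradiction.

For any other $y\in I$, write $y_1=ty+(1-t)y'$ with $0<t<1$ and $y'\in I$. Mixing the lotteries at $y$ with one fixed lottery at $y'$ shows that their norms are bounded too. ∎

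THEOREM 2. *For a reduced nondegenerate $K\subset\mathbb R^k\times\mathbb R^k$ the following are equivalent.*

(a) *Every finitely branching $K$-chain is convergent.*

(b) *There are a subspace $L$, a linear map $B:L\to L$ of spectral radius less than $1/\beta$, a concave function $w$ on $I$, and constants $C$ and $\lambda<1/\beta$ with the following properties. If $u,v$ are the orthogonal projections on $L,L^\perp$, then $1+|v|\le w\le C(1+|v|)$ on $I$, and*
$$w(y)\le\lambda w(x),\qquad |u(y)-Bu(x)|\le Cw(x)\qquad\text{for }(x,y)\in K.\tag{3}$$

(c) *There are $C'$ and $\kappa<1/\beta$ such that $|E[Z_n\mid\mathcal F_1]|\le C'\kappa^n(1+|Z_1|)$ for all $n$, in every $K$-process and under every policy. In particular, every $K$-process is convergent.*

PROOF. Clearly (c) implies (a).

Assume (b). By Jensen's inequality, $E[w(Z_{n+1})\mid\mathcal F_n]\le\lambda w(Z_n)$. Hence $m_n=E[Z_n\mid\mathcal F_1]$ satisfies
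$$|v(m_n)|\le\lambda^{n-1}w(Z_1),\qquad u(m_{n+1})=Bu(m_n)+\Delta_n,\qquad|\Delta_n|\le C\lambda^{n-1}w(Z_1).\tag{4}$$
This gives (c) for any $\kappa<1/\beta$ exceeding both $\lambda$ and the spectral radius of $B$.

Now assume (a), and let $L$ be the lineality space of the closure $\bar I$. An affine function bounded below on $I$ is constant along $L$, so it depends on $v$ alone. The closed convex set $\bar I\cap L^\perp$ contains $v(I)$ and contains no line. Its recession cone is therefore pointed, and some linear function is at least $2|v|$ on that cone. This function is at least $|v|$ outside a bounded part of $\bar I\cap L^\perp$. Adding a constant gives an affine $\ell$ with $\ell\ge1+|v|$ on $I$.

*The weight.* As in [5] and [10], we take a maximal discounted total:
$$w(y)=\sup\Big\{\sum_n\beta^{n-1}\ell(m_n(\Lambda)):\ \Lambda\text{ a lottery at }y\Big\},\qquad y\in I.$$
Then $w\ge\ell$. It is finite by Lemma 1 and concave by mixing, and prefixing gives
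$$w(x)\ge\ell(x)+\beta w(y),\qquad(x,y)\in K.$$
By (C2), $w$ has an affine majorant. This is positive on $I$, so it depends on $v$ alone. Thus $w\le C(1+|v|)\le C\ell$, and consequently $\beta w(y)\le(1-1/C)w(x)$ on $K$. This proves the first inequality of (3).

*The matrix.* For a unit vector $e\in L$ put
$$h_e(x)=\sup\{e\cdot y:(x,y)\in\operatorname{conv}K\},\qquad x\in I.$$
Every point of $\operatorname{conv}K$ equals $(m_1,m_2)$ for some lottery. So the concave function $h_e$ is finite by Lemma 1. Let $a^+,a^-$ be affine majorants of $h_e,h_{-e}$. Then
$$-a^-(x)\le e\cdot y\le a^+(x)\qquad\text{on }\operatorname{conv}K.$$
The sum $a^++a^-$ is nonnegative on $I$, so it depends on $v$ alone. It follows that $e\cdot y$ differs from a linear function of $u(x)$ by at most a constant times $1+|v(x)|$. Letting $e$ run through an orthonormal basis of $L$ defines $B$. After enlarging $C$ we have the second inequality of (3).

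*The spectrum.* Suppose that $B$ has an eigenvalue $\mu$ with $|\mu|\ge1/\beta$. Choose a complex-valued linear functional $\psi\ne0$ on $L$ with $\psi B=\mu\psi$, and choose $l\in L$ with $\psi(l)\ne0$. For every real $t$ the point $y=y_0+tl$ is in $I$, because $y_0$ is relatively interior. Take a lottery at $y$. The derivation of (4) did not use the spectral radius, so (4) holds for its means, with $w(y)$ in place of $w(Z_1)$. Hence
$$\mu^{-n}\psi(u(m_{n+1}))=\psi(u(y_0))+t\psi(l)+\sum_{j\le n}\mu^{-j}\psi(\Delta_j).$$
Since $\lambda<|\mu|$ and $w(y)\le C(1+|v(y_0)|)$, the last sum is bounded uniformly in $n$ and $t$. For large $t$ the left side is thus bounded away from zero. Then $\beta^nm_{n+1}\not\to0$, contrary to (a). ∎

For conditions on the reward alone, nondegeneracy can be dropped.

COROLLARY 3. *Let $K\subset\mathbb R^2$ be reduced. Every $K$-process is convergent if and only if, for some $d$ and some $\rho$ with $\beta|\rho|<1$, either*

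(a) *$|y-\rho x|\le d$ on $K$, or*

(b) *$I\ne\mathbb R$ and $|y|\le\rho|x|+d$ on $K$.*

PROOF. Under (a), $|ER_{n+1}|\le|\rho|\,|ER_n|+d$. Under (b) the rewards are bounded on one side, so $E|R_{n+1}|\le|\rho|\,E|R_n|+d'$ for a constant $d'$. Either inequality gives convergence.

Conversely, suppose that every $K$-process is convergent. If $K$ is degenerate, then $y$ is always an endpoint of $I$. In that case, and also when $I$ is bounded, (a) holds with $\rho=0$. Otherwise apply the construction in Theorem 2. If $I=\mathbb R$, then $L=\mathbb R$ and $w$ is bounded, so (3) gives (a). If $I$ is a half-line, we may suppose by symmetry that it is bounded below. Then (C3) applies to $w$ with $\tau\ge1$, and (3) gives
$$\tau y\le\lambda(\tau+\eta)x+\text{const}.$$
For small $\eta$ this yields (b). ∎

**4. Translation and postponement.** The next lemma combines the translation underlying [4] and [9] with the standard argument on conserving and equalizing policies (see [3], [6]). For $c\in\mathbb R^k$ put
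$$G_n=R_n+c\cdot\big(\beta E[Z_{n+1}\mid\mathcal F_n]-Z_n\big).$$

LEMMA 4. *A convergent $K$-process is solvable if, for some $c$, either of the following holds.*

(a) *There are $\lambda<1/\beta$ and a function $w$ with $0\le w(z)\le C(1+|z|)$ such that, under every policy, $G_n\le w(Z_n)$ and $E[w(Z_{n+1})\mid\mathcal F_n]\le\lambda w(Z_n)$.*

(b) *The process is absolutely convergent, and for each $\eta>0$ there is a constant $d_\eta$ such that $G_n\le\eta|Z_n|+d_\eta$ under every policy.*

PROOF. Since $\beta^nEZ_{n+1}\to0$, telescoping gives
$$V(\pi)(s)=c\cdot EZ_1+\sum_n\beta^{n-1}EG_n.\tag{5}$$
In both cases $\sum\beta^{n-1}EG_n^+<\infty$. As the series in (5) converges, $\sum\beta^{n-1}E|G_n|<\infty$. Let $W_n$ be the return of the continuation of $\pi$ from time $n$, given $\mathcal F_n$. Applying (5) to this continuation,
$$W_n=c\cdot Z_n+E\Big[\sum_{i\ge n}\beta^{i-n}G_i\ \Big|\ \mathcal F_n\Big].$$
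Hence $W_n$ is integrable, and
$$V(\pi)(s)=EW_1,\qquad W_n=R_n+\beta E[W_{n+1}\mid\mathcal F_n].\tag{6}$$

Let $Q(s,a)$ be the supremum of the returns from $s$ with first action $a$. By (5), $Q\le H$, where in cases (a) and (b) respectively
$$H=c\cdot z+\frac{w(z)}{1-\beta\lambda},\qquad H=c\cdot z+\eta M(s)+\frac{d_\eta}{1-\beta}.$$
Here $M(s)=\sup_\pi\sum\beta^{n-1}E|Z_n|$. In case (b) this is finite. Otherwise we could mix policies of totals at least $2^j$ with weights $2^{-j}$, obtaining the law of a policy with infinite total. Switching to nearly maximizing policies at time $n+1$ also shows that $\beta^nEM(\sigma_{n+1})\le M(s)$.

By (6), $V^*(s)=\sup_aQ(s,a)$, which is finite because $z(s,\cdot)$ is bounded. Given $\gamma>0$, choose $f$ with $Q(s,f(s))\ge V^*(s)-\gamma$ for all $s$. If the action sets are finite, we may take $\gamma=0$. Then (6) gives
$$Q(s,a)\le r(s,a)+\beta\sum_tp(t\mid s,a)\,[Q(t,f(t))+\gamma].$$
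Iterate this under $f^\infty$. All expectations exist, since $W_n\le Q(\sigma_n,\alpha_n)\le H(\sigma_n,\alpha_n)$. We obtain
$$V^*(s)\le\sum_{i\le n}\beta^{i-1}ER_i+\beta^nEH(\sigma_{n+1},\alpha_{n+1})+\frac\gamma{1-\beta}.$$
The middle term tends to zero in case (a). In case (b) its upper limit is at most $\eta M(s)$, and $\eta$ is arbitrary. Thus $V(f^\infty)\ge V^*-\gamma/(1-\beta)$. ∎

COROLLARY 5. *If a reduced nondegenerate $K$ makes every $K$-process convergent, then it makes every $K$-process solvable.*

PROOF. Take $L,B,w$ from Theorem 2. Since $\mathrm{id}-\beta B$ is invertible, there is a $c\in L$ such that $c\cdot(l-\beta Bl)$ is the first coordinate of $l$ for all $l\in L$. By (3), $|G_n|$ is at most a constant times $w(Z_n)$. Apply Lemma 4(a). ∎

The counterexamples embed the postponement example of Blackwell [2] in a $K$-process. The bound on the norms below is what keeps the returns of all randomized policies convergent.

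LEMMA 6. *Let $k=1$ and $(x_0,y_0)\in K$, and let* (1) *hold with $0<\delta<1$. Suppose that there are convergent lotteries $\Gamma_j$ at $y_1$ with*
$$V(\Gamma_j)\to\infty,\qquad\|\Gamma_j\|\le CV(\Gamma_j).$$
*Then there is a defective $K$-process. If the $\Gamma_j$ are absolutely convergent and satisfy $\sum\beta^{n-1}E|R_n|\le CV(\Gamma_j)$, it can be taken absolutely convergent.*

PROOF. Put $\Lambda_0=\Gamma_1$, $\theta=\beta\delta$, and
$$g_n=\frac{\theta^{-n}(1-1/n)}{\beta(1-\delta)},\qquad n\ge1.$$
Choose $j$ with $V(\Gamma_j)>2V(\Lambda_0)+g_n$, and mix $\Gamma_j$ into $\Lambda_0$ with weight $g_n/(V(\Gamma_j)-V(\Lambda_0))$. This gives a lottery $\Lambda_n$ at $y_1$ with
$$V(\Lambda_n)=V(\Lambda_0)+g_n,\qquad\|\Lambda_n\|\le\|\Lambda_0\|+2Cg_n.\tag{7}$$

Add states $0,1,2,\dots$, all with reward $x_0$, and with these transitions.

| State and action | With probability $\delta$ | With probability $1-\delta$ |
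|---|---|---|
| $0$ | stay at $0$ | enter $\Lambda_0$ |
| $n\ge1$, wait | go to $n+1$ | enter $\Lambda_0$ |
| $n\ge1$, stop | go to $0$ | enter $\Lambda_n$ |

Each new action has the pair $(x_0,y_0)$, so (ii) holds. Only finitely many lotteries can be entered by a given time, so (i) holds.

The return from state 0 converges to a number $\bar V$, by dominated convergence in (2). Waiting forever from a state $m\ge1$ has the same partial sums. A general policy from $m$ amounts to a distribution $(q_n)_{m\le n\le\infty}$ of the state at which it plans to stop. The plan to stop at $n$ changes the $N$-period return by
$$\theta^{n-m}\beta(1-\delta)\sum_{i\le N-n+m-1}\beta^{i-1}[m_i(\Lambda_n)-m_i(\Lambda_0)].$$
By (7) this is bounded uniformly in $n$ and $N$, and it tends to $\theta^{-m}(1-1/n)$ as $N\to\infty$. So the process is convergent, with
$$V(\pi)(m)=\bar V+\theta^{-m}\sum_{n<\infty}q_n(1-1/n).$$
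Thus $V^*(m)=\bar V+\theta^{-m}$, and no policy attains it.

A randomized stationary policy that stops at $n$ with probability $\xi_n$ loses at least
$$\theta^{-m}\Big[\frac{\xi_m}m+\prod_{n\ge m}(1-\xi_n)\Big]$$
from state $m$. If these losses were bounded, the first term would make $\sum\xi_m$ finite. The product would then tend to 1, and the losses would be unbounded after all. Hence the process is defective.

For the last assertion, the bound in (7) holds with $\sum\beta^{i-1}E|R_i|$ in place of the norm, and the same estimates apply. ∎

**5. When stationary policies must be optimal.** In this section $k=1$. Let $K_0$ be the set of pairs that occur in convergent $K$-processes. The other pairs of $K$ play no role once convergence is assumed.

THEOREM 7. *For every $K\subset\mathbb R^2$ exactly one of the following holds.*

(a) *There are real numbers $c,d$ such that*
$$(1-c)x+c\beta y\le d\qquad\text{for all }(x,y)\in K_0,\tag{8}$$
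*and every convergent $K$-process is solvable.*

(b) *There is a defective $K$-process.*

PROOF. If (8) holds, Lemma 4(a) applies with constant $w$ and $\lambda=1$. A solvable process is not defective. It remains to prove (b) on the assumption that (8) fails for all $c,d$.

A pair of $K_0$ arising from $s,a,q$ in (ii) also occurs in a convergent chain. Take as states the state-action pairs of the process, with transition probabilities $p(t\mid s,a)q(b\mid t)$. We may therefore replace $K$ by $K_0$. Then $K$ is reduced, and every point of $\operatorname{conv}K$ equals $(m_1,m_2)$ for some convergent lottery.

The failure of (8) for $c=0$ and $c=1$ shows that both $x$ and $y$ are unbounded above on $K$. In particular $K$ is nondegenerate. Fix $\delta$ and $y_1$ as in (1). We shall find the lotteries required by Lemma 6.

*Case 1: $\operatorname{conv}K=\mathbb R^2$.* Label states by pairs in $K$. Give a state labelled $(x,y)$ the reward $x$ and finitely many successors whose labels have mean $(y,0)$. This defines a finitely branching $K$-chain in which $E[R_{n+2}\mid\mathcal F_n]=0$, so it is convergent. Start it from a finite distribution of labels with mean $(y_1,j)$. The expected rewards are $y_1,j,0,0,\dots$, and for large $j$ these lotteries satisfy Lemma 6.

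*Case 2: $\operatorname{conv}K\ne\mathbb R^2$.* We first show that for some $c$ and some $d\ge0$,
$$g(x,y):=(1-c)x+c\beta y\ge-d\qquad\text{on }K.\tag{9}$$
If $I\ne\mathbb R$, then $I$ is bounded below, and we take $c=0$. Suppose that $I=\mathbb R$. The set $K$ lies in a half-plane $a_1x+a_2\beta y\ge-d$ with $(a_1,a_2)\ne0$. If $a_1+a_2=0$, summing the discounted inequalities along a convergent chain gives $a_1x\ge-d/(1-\beta)$ on $I$, which is impossible. If $a_1+a_2<0$, division by $a_1+a_2$ gives (8). So $a_1+a_2>0$, and division gives (9).

Next we bound norms by returns. For a convergent lottery $\Lambda$ at $y$ put
$$b_n=\beta^{n-1}m_n,\qquad e_n=(1-c)b_n+cb_{n+1}=\beta^{n-1}g(m_n,m_{n+1}).$$
Then $b_n\to0$, $e_n\ge-d\beta^{n-1}$, and
$$\sum_{n\le N}b_n=cy+\sum_{n\le N}e_n-cb_{N+1}.\tag{10}$$
Writing $D=d/(1-\beta)$, we deduce that
$$V(\Lambda)\ge cy+g(m_1,m_2)-D,\qquad\sum_n|e_n|\le V(\Lambda)-cy+2D.\tag{11}$$
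If $c\ge\frac12$, then $|b_{n+1}|\le|b_n|+2|e_n|$. If $c<\frac12$, then $|b_n|\le|b_{n+1}|+2|e_n|$. Either way, $\sup|b_n|\le|y|+2\sum|e_n|$. By (10) and (11),
$$\|\Lambda\|\le C(1+|V(\Lambda)|)$$
for all convergent lotteries at $y_1$.

Let $\Phi(y)$ be the supremum of the returns of convergent lotteries at $y\in I$. By Lemma 6 it now suffices to show that $\Phi(y_1)=\infty$. Suppose not. Mixing, as at the end of Lemma 1, shows that $\Phi$ is finite and concave on $I$.

If $I=\mathbb R$, then $\Phi(x)-cx$ is concave on the whole line and is bounded below by (9) and (11). It is therefore constant. But (11) also gives $g(x,y)\le\Phi(x)-cx+D$ on $K$. So (8) holds, a contradiction.

If $I\ne\mathbb R$, then $c=0$ and (11) gives $\Phi(x)\ge x-D$. Prefixing gives $\Phi(x)\ge x+\beta\Phi(y)$ on $K$. By (C3) with $\eta=\frac12$,
$$x+\beta\tau y\le(\tau+\tfrac12)x+\text{const}\qquad\text{on }K.$$
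This is (8) with $2\tau$ in place of $c$, again a contradiction. ∎

The half-planes (8) are of three kinds: $x\le d$; $\ y\le\rho x+d$ with $\rho<1/\beta$; and $y\ge\rho x-d$ with $\rho>1/\beta$. We now specialize to weakenings of Harrison's condition.

THEOREM 8. *Let $K\subset\mathbb R^2$ contain the line $y=x$.*

(a) *Every $K$-process is convergent if and only if $y-x$ is bounded on $K$.*

(b) *Every convergent $K$-process is solvable if and only if $y-x$ is bounded above on $K$.*

(c) *Every absolutely convergent $K$-process is solvable if and only if $y-x-\eta|x|$ is bounded above on $K$ for each $\eta>0$.*

*When the condition in* (b) *or* (c) *fails, the class in question contains a defective process.*

PROOF. Any $(x,y)\in K$ occurs in the chain with rewards $x,y,y,\dots$. Hence $K=K_0$ is reduced and $I=\mathbb R$.

A strip $|y-\rho x|\le d$ containing the diagonal has $\rho=1$, so (a) follows from Corollary 3. A half-plane (8) containing the diagonal has $c=1/(1-\beta)$. The left side of (8) is then $\beta(y-x)/(1-\beta)$, so (b) follows from Theorem 7. Sufficiency in (c) is Lemma 4(b) with the same $c$.

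If the condition in (c) fails, there are $\eta>0$ and pairs $(x^j,y^j)\in K$ with $y^j-x^j\ge\eta|x^j|+j$. Let $\Gamma_j$ choose with equal probabilities between the reward streams
$$x^j,\ y^j,\ y^j,\dots\qquad\text{and}\qquad-x^j,\ -x^j,\ -x^j,\dots.\tag{12}$$
This is a lottery at 0, and
$$V(\Gamma_j)=\frac{\beta(y^j-x^j)}{2(1-\beta)}\to\infty,\qquad\sum_n\beta^{n-1}E|R_n|\le\frac{|x^j|+|y^j|}{1-\beta}\le CV(\Gamma_j).$$
Apply Lemma 6 with $x_0=y_0=y_1=0$. ∎

**6. Additional remarks.** Let $\varphi\ge0$ be any unbounded function, however slowly it grows. By Theorem 8(b), the condition $0\le y-x\le\varphi(x)$ admits a defective process. An explicit, finitely branching one comes from (12) with $y^j=x^j+\varphi(x^j)$ and $\varphi(x^j)\to\infty$, since the partial sums of $\Gamma_j$ lie between 0 and $V(\Gamma_j)$. It satisfies all of Harrison's assumptions except the bound on the drift.

Rewards of both signs are essential for this. Suppose that $K\subset[0,\infty)^2$ contains the nonnegative part of the diagonal. Then the criteria of Corollary 3 and Theorem 7 both reduce to $y\le\rho x+d$ with $\beta\rho<1$, so the drift may grow linearly.

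Nondegeneracy cannot be dropped from Theorem 2 when $k=2$. Let $t_n=\beta^{-n/2}/n$, with $n$ large enough that the sequence increases. Put $z_n=(t_n,t_n^2)$ and let $K$ consist of the pairs $(z_n,z_{n+1})$. By strict convexity of the parabola, every $K$-process runs through the $z_n$ in order. It is therefore convergent, but Theorem 2(c) fails.

Finally, the restriction to $k=1$ in Theorem 7 is also needed. Let $P=\{(x_1,x_2):x_1^2\le x_2\}$ and $K=P\times P$. Every convergent $K$-process is absolutely convergent, and is solvable by Lemma 4(b) with $c=0$. All pairs of $K$ occur in such processes. Yet $x_1+c\cdot(\beta y-x)$ is bounded above on $K$ for no $c$. Such a bound would make both $c\cdot x$ and $x_1-c\cdot x$ bounded above on $P$, and hence their sum $x_1$.
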